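# Query Learning of All Regular ω-Tree Languages: Syntactic Algebras from Tree Expressions in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm that learns every regular language of infinite trees over a fixed alphabet from membership and equivalence queries in time $(2nm)^{O(\log 2m)}$. Regular trees are written as expressions with substitution and iteration, the tree counterpart of the notation $u(v)^\omega$, and $m$ is the length of the longest counterexample. The parameter $n$ is the index of the syntactic congruence on contexts with one variable, which may occur many times. The hypotheses are finite tables, the number of queries is polynomial in $n$ and $m$, and the output is the syntactic algebra of the target.

There are two main steps. We show that an expression with arbitrarily many variables can be evaluated from one-variable tables by a recursion of logarithmic depth. We then stratify the observation table along this recursion, which keeps every query quasi-polynomial in length.

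## 1. Introduction

In query learning, an algorithm identifies an unknown language by questioning a teacher. A membership query asks for the classification of one example. An equivalence query proposes a hypothesis, and the teacher either accepts it or returns an example on which it errs. Angluin's algorithm $L^*$ [Ang87] learns the regular languages of finite words in polynomial time in this model, and its method extends to finite trees [DH07].

The behaviors of reactive systems are infinite, and their learning theory is less complete. Maler and Pnueli [MP95] learn the weak regular $\omega$-languages in polynomial time. For the full class of regular $\omega$-languages, the algorithms of Farzan et al. [FCC+08], Angluin and Fisman [AF16], and Urbat and Schröder [US20] learn canonical representations derived from congruences. In particular, every regular $\omega$-language can be learned in time polynomial in the size of its syntactic algebra and the length of the counterexamples.

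Branching-time specifications and properties of strategies are languages of infinite trees. An algorithm for these was proposed in [JBT08], but it is incorrect [Ang16]. Angluin, Antonopoulos and Fisman [AAF19] obtained the first polynomial time result. They consider *derived* languages, which require every path of a tree to lie in a given word language, and they learn those derived from weak regular $\omega$-languages. Their reduction extracts one misclassified path from each counterexample tree. For a general regular $\omega$-tree language, membership is not determined by the set of paths, so there may be no such path.

We ask whether the full class can be learned efficiently in terms of a canonical representation, as it can for words. We show that it can be learned in quasi-polynomial time when examples are written as expressions (Theorem 4.1). The representation is the syntactic algebra on one-variable contexts. For a language of $\omega$-words this is the usual syntactic semigroup [Arn85] with its acceptance table.

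Two difficulties stand in the way of a time bound.

The first is that a counterexample can have many overlapping loops. A subexpression with $r$ free variables can behave in exponentially many ways as a function of $r$, even for a fixed language. Applying a finite-tree learner to the expressions would therefore be too costly. Instead, we follow one path through the expression, always entering the larger part. Each smaller part is summarized by a one-variable context, whose class is found by recursive tests. The recursion has logarithmic depth.

The second difficulty is the length of the queries. New representatives are built from old tests, and new tests from old representatives, so lengths could double in every round. We give each entry of the table a *rank*, namely the recursion depth at which it was found, and use it only at that depth or deeper. We then show that a new representative can always be built from the counterexample and entries of smaller rank.

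The algebraic setting comes from earlier work. Bojańczyk and Idziaszek [BI09] considered algebras of regular trees with at most one variable, in the spirit of Wilke's algebras for words [Wil91]. Algebras with all arities are studied in [BK19, Blu20]. Colcombet, Doumane and Kuperberg [CDK25] showed that, for algebras of regular trees, finiteness in arities zero and one characterizes regularity; we do not use that theorem. Our fixed-point identities are instances of the standard laws of iteration [BÉ93]. Following the larger part is the heavy path technique of [ST83], and replacing one argument at a time is the idea behind the counterexample analysis of [RS93].

Sections 2–4 give the definitions and the learning model. Section 5 describes the evaluation procedure, Section 6 the learner, and Section 7 its analysis. Section 8 discusses what remains open, and the Appendix contains an example.

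## 2. Definitions

### 2.1. Trees and contexts

Fix a nonempty finite ranked alphabet $\Sigma$. A *tree* is a finite or infinite ordered tree in which a node labeled by a letter of arity $r$ has $r$ children. Leaves may also be labeled by variables. A tree is *closed* if it has no variables, *proper* if its root carries a letter, and *regular* if it has finitely many distinct subtrees. The edge-labeled $d$-ary trees of [AAF19] are a special case: label each node by the tuple of symbols on its outgoing edges.

If $\lambda$ maps variables to trees, then $s[\lambda]$ is the result of simultaneous substitution in $s$. The map $(\lambda,x\mapsto t)$ sends $x$ to $t$ and otherwise agrees with $\lambda$. For proper $s$, the equation $X=s[x\mapsto X]$ has exactly one solution, denoted $\mu x.s$.

A *context* is a regular tree with no variable other than $\Box$. This variable, the *hole*, may occur any number of times, including zero or infinitely many. Contexts form a monoid under $fg=f[\Box\mapsto g]$, with identity $\Box$. For proper $f$, the tree $f^\omega$ is the unique solution of $X=fX$. Thus $(fg)^\omega=f(gf)^\omega$ whenever $fg$ is proper, and $t^\omega=t$ for closed $t$.

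A *labeling* maps finitely many variables to contexts. For a labeling $\lambda$, we write $\lambda q$ for the map $x\mapsto\lambda(x)q$. If $\lambda$ covers the variables of $s$, then
$$s[\lambda]\,q=s[\lambda q].$$
For a variable $y$, the map $\lambda y$ is $\lambda$ with every hole renamed to $y$.

### 2.2. Automata on trees

A set of closed trees is a *regular $\omega$-tree language* if it is recognized by a nondeterministic parity tree automaton, or equivalently, defined in monadic second-order logic. Two such languages are equal if they contain the same regular trees [Rab72]. Our proofs use automata only through this fact and Theorem 3.1.

## 3. The syntactic algebra

Let $L$ be a regular $\omega$-tree language. A *test* is a pair $(p,q)$ of contexts. A proper context $f$ *passes* the test if
$$p(fq)^\omega\in L.$$
Write $f\approx g$ if $f$ and $g$ pass the same tests. The *index* of $L$ is the number $n$ of classes of proper contexts.

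**Theorem 3.1** ([BK19, Theorem 3.5]). *Every regular $\omega$-tree language is recognized by an $\omega$-clone that is finite in each arity.*

That is, proper trees with a given number of variables can be assigned finitely many values, compatibly with finite and infinite substitution, so that the value of a closed tree determines its membership. Contexts with the same value pass the same tests. Hence $n$ is finite.

The *syntactic algebra* of $L$ consists of the $n$ classes, an additional identity $\Box$, and tables for

- the product $fg$;
- the operation $a(f_1,\ldots,f_r)$, for each letter $a$;
- the predicate $pf^\omega\in L$, for proper $f$.

The two operations respect $\approx$ by Lemma 5.2 below. So does the predicate: it is the test $(p,\Box)$ on $f$, and, for proper $p$, the test $(\Box,f^\omega)$ on $p$. The algebra has size polynomial in $n$.

Contexts with a single occurrence of the hole would not give a useful measure. Take two binary letters $a,b$. Let $L_j$ contain the trees in which every node has a descendant whose leftmost path begins with $a^j$. The class of a proper context with exactly one hole is determined by whether all its closed subtrees are in $L_j$. Thus infinitely many different languages have only two classes of such contexts.

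## 4. Learning tree languages

Our main result is the following. Its terms are defined in the rest of this section.

**Theorem 4.1.** *For every fixed ranked alphabet, there is a deterministic algorithm that learns every regular $\omega$-tree language $L$ from membership and equivalence queries, with expressions as examples and table acceptors as hypotheses. It outputs the syntactic algebra of $L$.*

*If $L$ has index $n$, and the counterexamples have length at most $m$ and depth at most $h$, then the algorithm*

1. *makes at most $n(h+1)+1$ equivalence queries;*
2. *makes a number of membership queries polynomial in $n$ and $m$;*
3. *runs in time $(2nm)^{O(h+1)}$, including the time to write its queries.*

*One can always take $h\le\log_2 m$, so the running time is $(2nm)^{O(\log 2m)}$.*

The bounds hold at every point of the run, with $m$ and $h$ taken over the counterexamples received so far.

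### 4.1. Representing examples

We write regular trees using substitution and iteration, as in [Cou83]. An *expression* has one of the forms
$$a(x_1,\ldots,x_r),\qquad \mu x.e,\qquad e_1\langle x\leftarrow e_2\rangle .$$
The last form denotes $e_1[x\mapsto e_2]$ and binds $x$ in $e_1$. It contains only one copy of $e_2$, however often $x$ occurs. There is no bound on the number of variables.

The *length* $|e|$ is the number of constructors in $e$. We identify an expression with the proper tree it denotes, and keep bound variables distinct by renaming. An *example* is an expression without free variables.

In constructions we also allow a bare variable as an expression of length zero, provided $\mu x$ is never applied to an expression denoting $x$. In any expression denoting a proper tree, bare variables can be eliminated without increasing the length.

In $e_1\langle x\leftarrow e_2\rangle$, the *light part* is $e_2$ if $|e_2|\le|e_1|$, and is $e_1$ otherwise. The *depth* of an expression is the largest number of light parts entered along a path of its syntax tree. Entering a light part at least halves the length, so the depth of $e$ is at most $\log_2|e|$.

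Every regular tree is the unfolding of a finite tree with back edges to ancestors, and such a finite tree translates into an expression of linear length. Ultimately periodic words and acyclic graphs have expressions of linear length and depth at most one. For arbitrary finite graphs, which represent examples in [AAF19], the translation can be exponential. We return to this in Section 8.

### 4.2. Types of queries for learning

A *membership query* presents an example and asks whether its tree is in $L$.

An *equivalence query* presents a table acceptor, defined in Section 5.2. On an example, such an acceptor returns a bit or fails. The teacher answers "yes" if it returns the correct bit on every example. Otherwise the teacher chooses any example on which it fails or errs.

An intermediate hypothesis may treat two expressions for the same tree differently, as can happen with families of DFAs for $\omega$-words [AF16]. The final hypothesis does not.

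## 5. Framework of the algorithm

### 5.1. Moving the start of a loop

Let $s$ be an expression, $x$ a variable, and $\lambda$ a labeling that covers the other free variables of $s$. The *return context* $\operatorname{ret}(s,x,\lambda)$ is the unique solution $g$ of
$$g=s[\lambda g,\ x\mapsto\Box].$$
Equivalently, $g=\mu y.\,s[\lambda y,x\mapsto\Box]$. In this context, occurrences of $x$ are holes. Every other free variable leads through its label and back to the start of $s$.

**Lemma 5.1.** *Let $\lambda$ cover the free variables in question, let $q$ be a context, and let $g=\operatorname{ret}(s,x,\lambda)$. Then*

1. $((\mu x.s)[\lambda])^\omega=(s[\lambda,x\mapsto\Box])^\omega$;
2. $(s\langle x\leftarrow t\rangle)[\lambda]=s[\lambda,x\mapsto t[\lambda]]$;
3. $(gq)^\omega=(s[\lambda,x\mapsto q])^\omega$;
4. $((s\langle x\leftarrow t\rangle)[\lambda])^\omega=g\,(t[\lambda g])^\omega$.

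*Proof.* For (1), let $X$ be the left side. Then
$$X=(\mu x.s)[\lambda X]=s[\lambda X,x\mapsto X]=s[\lambda,x\mapsto\Box]\,X,$$
and the claim follows from uniqueness of solutions. Item (2) is composition of substitutions.

For (3), let $X=(gq)^\omega$. The equation defining $g$ gives
$$X=gqX=s[\lambda gqX,x\mapsto qX]=s[\lambda X,x\mapsto qX]=s[\lambda,x\mapsto q]\,X.$$
Again uniqueness applies.

By (2) and (3), the left side of (4) is $(g\,t[\lambda])^\omega$. This equals $g(t[\lambda]g)^\omega=g(t[\lambda g])^\omega$. ∎

We use three kinds of *operation* on contexts: the product $f_1f_2$, the substitution $s[\lambda]$, and the return context $\operatorname{ret}(s,x,\lambda)$. In the last two, $s$ and $x$ are fixed and the arguments are the values of $\lambda$.

The next lemma turns a test on the result of an operation into a test on one argument. The additive length bounds will be important.

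**Lemma 5.2.** *Let $O$ be a product, or an operation with $|s|\le m$ and at most $m$ arguments. Fix all arguments but one, using expressions of length at most $b$, where $b\ge1$. Write $O(f)$ for the result when the remaining argument is $f$. From a test $(p,q)$ one can construct in polynomial time a test $(p',q')$ such that*
$$p(O(f)q)^\omega=p'(fq')^\omega$$
*for every proper context $f$. Moreover,*
$$|q'|\le|q|+D,\qquad |p'|\le|p|+|q|+D,$$
*where $D$ is at most a constant times $mb$.*

*Proof.* For $O(f)=ff_2$, take $(p,f_2q)$. For $O(f)=f_1f$, take $(pf_1,qf_1)$.

For the other operations, let $u$ be the variable labeled by $f$, and let $\lambda$ give the fixed labels.

Suppose $O(f)=s[\lambda,u\mapsto f]$. Put $g=\operatorname{ret}(s,u,\lambda q)$. By Lemma 5.1(3),
$$p(O(f)q)^\omega=p(s[\lambda q,u\mapsto fq])^\omega=p(gfq)^\omega=pg\,(f\,qg)^\omega.$$
Take $p'=pg$ and $q'=qg$. To write these, let $s'=s[\lambda z,u\mapsto\Box]$ for a fresh variable $z$. It has an expression of length $O(mb)$, and
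$$g=\mu y.\,s'\langle z\leftarrow qy\rangle,\qquad qg=\mu z.\,q\langle\Box\leftarrow s'\rangle .$$
The first equation is the definition of $g$. The second holds because $g=s'[z\mapsto qg]$. Each expression contains just one copy of $q$.

Suppose $O(f)=\operatorname{ret}(s,x,(\lambda,u\mapsto f))$. Put $g=\operatorname{ret}(s,u,(\lambda,x\mapsto q))$. Two applications of Lemma 5.1(3) give
$$p(O(f)q)^\omega=p(s[\lambda,u\mapsto f,x\mapsto q])^\omega=p(gf)^\omega=pg\,(fg)^\omega.$$
Take $p'=pg$ and $q'=g$. The defining expression for $g$ has length $|q|+O(mb)$. ∎

### 5.2. Testing acceptance of a regular ω-tree

A *table acceptor* has levels $k=0,1,\ldots$, which are identical from some level on. Level $k$ has a finite set $R_k$ of names, with $R_k\subseteq R_{k+1}$. Put $R_k^\Box=R_k\cup\{\Box\}$. The level also has

- partial tables for products and letters, with arguments in $R_k^\Box$, where $\Box$ acts as the identity for products and all other entries lie in $R_k$;
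- an acceptance table $\operatorname{acc}_k:R_k^\Box\times R_k\to\{0,1\}$;
- a set $E_k$ of pairs from $R_{k+1}^\Box$;
- a partial decoding map $\operatorname{dec}_k$ from $\{0,1\}^{E_k}$ to $R_k$, stored as a list.

Its answer on an example $e$ is $\mathit{Test}_0(\Box,e,\emptyset,\Box)$, computed by Algorithm 1. If a required entry is undefined, the current call and all its ancestors fail.

> **Algorithm 1:** $\mathit{Test}_k(p,e,\lambda,q)$
>
> All products and letters are evaluated in the tables of level $k$.
>
> 1. Set $\lambda:=\lambda q$.
> 2. While $e$ is not of the form $a(x_1,\ldots,x_r)$:
>    - **(a)** If $e=\mu x.e'$, set $\lambda(x):=\Box$ and $e:=e'$.
>    - **(b)** If $e=e_1\langle x\leftarrow e_2\rangle$ with $e_2$ light, call $\mathit{Test}_{k+1}(p',e_2,\lambda,q')$ for each $(p',q')\in E_k$. Decode the answers by $\operatorname{dec}_k$ to get $c$. Set $\lambda(x):=c$ and $e:=e_1$.
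>    - **(c)** If $e=e_1\langle x\leftarrow e_2\rangle$ with $e_1$ light, call $\mathit{Test}_{k+1}(p',e_1,(\lambda,x\mapsto q'),\Box)$ for each $(p',q')\in E_k$. Decode the answers to get $g$. Set $p:=pg$, $\lambda:=\lambda g$ and $e:=e_2$.
> 3. Set $f:=a(\lambda(x_1),\ldots,\lambda(x_r))$ and return $\operatorname{acc}_k(p,f)$.

When the names stand for contexts, the *tree of a call* is $p(e[\lambda]q)^\omega$, formed from its inputs. The call is meant to decide whether this tree is in $L$.

A *step* of a call is a product of two proper values, a decoding, or the evaluation of the final letter. A product with $\Box$ merely copies a value. Each step corresponds to an operation. In particular, the decoding in (b) corresponds to $e_2[\lambda]$, and the decoding in (c) to $\operatorname{ret}(e_1,x,\lambda)$.

The *ideal run* of a call starts from the same inputs and performs these operations exactly, on contexts, without using any table. The sequence of steps depends only on $e$ and on which inputs are $\Box$. The actual and ideal runs can therefore be compared step by step.

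**Lemma 5.3.**

1. *The ideal run of a call ends with contexts $p,f$ such that $pf^\omega$ is the tree of the call.*
2. *At a decoding step, let $o$ be the exact result of the corresponding operation on the current labels. The tree of the recursive call for $(p',q')$ is $p'(oq')^\omega$.*
3. *Suppose $|E_k|\le N$ for all $k$, where $N\ge1$. On an example of length $m$ and depth $h$, every call has level at most $h$. There are at most $mN^h$ calls, and each has $O(m^2)$ steps.*

*Proof.* After line 1 of the ideal run, $p(e[\lambda])^\omega$ is the tree of the call. Cases (a), (b) and (c) preserve this tree, by parts (1), (2) and (4) of Lemma 5.1, respectively. This proves (1).

Part (2) follows from $e_2[\lambda]=o$ in case (b), and from Lemma 5.1(3) in case (c).

For (3), a call at level $j$ is on a subexpression reached by entering $j$ light parts. That subexpression is called at most $N^j$ times. Each call has at most $m$ iterations, and its labeling has at most $m$ variables. ∎

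**Corollary 5.4.** *Given the syntactic algebra of a language of index $n$, membership of an expression of length $m$ and depth $h$ can be decided in time $m^{O(1)}n^{h+O(1)}$.*

*Proof.* Use the algebra at every level, with at most $n-1$ tests that separate its classes. We show by induction on the length of the expression that every call is correct. If its recursive calls are correct, Lemma 5.3(2) shows that every decoding returns the right class. Every step then computes the class of its ideal value, and Lemma 5.3(1) applies. The time bound follows from Lemma 5.3(3). ∎

In particular, the syntactic algebra determines the regular trees of $L$, and hence determines $L$.

## 6. The algorithm $\mathbf A_{\mathrm{Reg}}$

### 6.1. Constructing a hypothesis

The learner keeps a list of proper contexts and a list of tests, all written as expressions. Every entry has a nonnegative integer *rank*. Both lists are initially empty.

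Let $E_k$ contain the tests of rank at most $k$. Let $R_k$ contain the contexts of rank at most $k$, together with the proper components of the tests of rank less than $k$.

For a proper context $f$, let $\operatorname{row}_k(f)$ record which tests in $E_k$ it passes. Rows are computed by membership queries. Let $\operatorname{dec}_k$ map a row to the first member of $R_k$ having that row, if there is one, and put
$$\operatorname{rep}_k(f)=\operatorname{dec}_k(\operatorname{row}_k(f)).$$

At level $k$ of the hypothesis, the product of proper $f$ and $g$ is $\operatorname{rep}_k(fg)$. The entry for a letter is $\operatorname{rep}_k(a(f_1,\ldots,f_r))$. The entry $\operatorname{acc}_k(p,f)$ is the answer to a membership query for $pf^\omega$. All levels beyond the largest rank are identical.

Let $\rho_k$ be the number of distinct rows of members of $R_k$. Equivalent contexts have equal rows, so
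$$\rho_0\le\rho_1\le\cdots\le n.$$
Entries are never removed, so none of these numbers decreases during the run.

### 6.2. Processing a counterexample

A call of $\mathit{Test}$ is *faulty* if it fails or returns the wrong bit for its tree. On a counterexample, the initial call is faulty. The learner checks the recursive calls it made, using membership queries, and descends into a faulty one if there is one. Repeating this gives a faulty call none of whose recursive calls is faulty. Let $k$ be its level.

Let $c_1,c_2,\ldots$ be the results of the steps of this call, and let $t_1,t_2,\ldots$ be their ideal values. The learner writes the ideal values using the short expressions of Lemma 7.2. Step $j$ is *bad* if $c_j$ is undefined or $\operatorname{row}_k(c_j)\ne\operatorname{row}_k(t_j)$.

If there is a bad step, let $j$ be the first. Let $O$ be its operation, with actual arguments $\bar c$ and ideal arguments $\bar t$. Thus $t_j=O(\bar t)$. There are three cases.

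**Case 1: $O(\bar c)$ and $O(\bar t)$ have the same row.** Add $t_j$ to the list of contexts, with rank $k$.

**Case 2: some test $(p,q)\in E_k$ separates $O(\bar c)$ from $O(\bar t)$.** Replace the actual arguments by the ideal ones, one at a time, until the outcome of this test changes. Suppose it changes when $c$ is replaced by $t$. Lemma 5.2 gives a test separating $c$ from $t$. Add this test and the context $t$, both with rank $k$.

**Case 3: there is no bad step.** Let $(p,f)$ be the final pair of the actual run, and $(\hat p,\hat f)$ that of the ideal run. By Lemma 5.3(1), exactly one of $pf^\omega$ and $\hat p\hat f^\omega$ is in $L$. Query $p\hat f^\omega$. Either $(p,\Box)$ separates $f$ from $\hat f$, or $(\Box,\hat f^\omega)$ separates $p$ from $\hat p$. Add the separating test and the corresponding ideal value, both with rank $k$.

We call this update a *refinement of rank $k$*. The context added is always an ideal value. It therefore does not depend on the representatives chosen by the steps of the faulty call.

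> **Algorithm 2:** $\mathbf A_{\mathrm{Reg}}$
>
> 1. Construct the hypothesis from the current lists and ask an equivalence query.
> 2. If the answer is "yes", output the tables of level $0$, restricted to $\Box$ and the values of $\operatorname{dec}_0$, and halt.
> 3. Otherwise run Algorithm 1 on the counterexample, perform a refinement, and return to line 1.

## 7. Correctness

Section 7.1 bounds the number of refinements, and Section 7.2 bounds the lengths of the expressions. Section 7.3 identifies the output and completes the proof of Theorem 4.1.

### 7.1. Bounding the number of refinements

**Lemma 7.1.** *A refinement of rank $k$ increases $\rho_k$. There are at most $n$ refinements of each rank, and the algorithm halts for every choice of counterexamples.*

*Proof.* The recursive calls of the chosen call are correct. By Lemma 5.3(2) and the definition of the tables, each of its steps returns $\operatorname{rep}_k(O(\bar c))$, where $O$ is its operation and $\bar c$ its actual arguments. The step fails exactly when this representative is undefined.

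In Case 1, a defined result would have the same row as $t_j$, and the step would not be bad. The result is therefore undefined. Thus no member of $R_k$ has the row of $t_j$, and adding $t_j$ increases $\rho_k$.

In Cases 2 and 3, the new test separates an actual value $c$ from its ideal counterpart $t$. Inputs and occurrences of $\Box$ are identical in the two runs. Hence $c$ and $t$ are the results of a step, which precedes any bad step. It follows that $c\in R_k$ and that $c$ and $t$ had the same row. After the refinement both are in $R_k$ and their rows differ. Rows that were distinct remain distinct, so $\rho_k$ increases.

Since $\rho_k\le n$, there are at most $n$ refinements of rank $k$.

Finally, let $\rho_\infty$ be the eventual value of the sequence $(\rho_k)_k$. If a refinement has rank $k$ greater than all previous ranks, then $\rho_k=\rho_\infty$ just before it. Such a refinement increases $\rho_\infty$, so this happens at most $n$ times. Only finitely many ranks occur, and the algorithm halts. ∎

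### 7.2. Bounding the expressions

Writing out an ideal run step by step could produce exponentially long expressions, since each return context contains the preceding labels. The next lemma avoids this by describing every ideal value directly in terms of the inputs.

**Lemma 7.2.** *Consider a call made on an example of length at most $m$. Suppose its input contexts have expressions of length at most $S$, where $S\ge1$. Then every value in its ideal run has an expression of length $O(m^2S)$, constructible in polynomial time.*

*Proof.* Let $p_0$ and $e_0$ be the input prefix and expression. Let $\lambda_0$ be the ideal labeling after line 1, with domain $u_1,\ldots,u_r$. Its values have length at most $2S+1$. For a fresh variable $z$, form the closed expression
$$F=\mu z.\bigl(e_0\langle u_1\leftarrow\lambda_0(u_1)z\rangle\cdots\langle u_r\leftarrow\lambda_0(u_r)z\rangle\bigr).$$
It has length $O(mS)$.

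Regard the occurrences of subexpressions of $F$ as the vertices of a graph. The *home* of a variable bound by $\mu x.e$ is the vertex $\mu x.e$. The home of a variable bound by $e_1\langle x\leftarrow e_2\rangle$ is the vertex $e_2$. The edges are as follows.

- A vertex $a(x_1,\ldots,x_l)$ carries the letter $a$ and has ordered edges to the homes of its variables.
- A vertex $\mu x.e$ has a silent edge to $e$.
- A vertex $e_1\langle x\leftarrow e_2\rangle$ has a silent edge to $e_1$.
- A bare variable has a silent edge to its home.

For a subexpression $e$ of $e_0$, let $F_e$ be $F$ with that occurrence replaced by $\Box$. Let $T_e(s)$ be the context obtained by unfolding the graph of $F_e$ from the vertex $s$ and contracting silent edges. There is no cycle of silent edges. Structural induction on $s$, using uniqueness of solutions at each $\mu$, gives
$$T_e(s)=s\bigl[y\mapsto T_e(\operatorname{home}(y))\bigr]. \tag{$*$}$$
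Here $s$ is read as a subexpression of $F_e$, and $y$ ranges over its free variables other than $\Box$.

We claim that whenever the ideal run is at the subexpression $e$,
$$\lambda(y)=T_e(\operatorname{home}(y))\ \text{ for all } y\in\operatorname{dom}\lambda,
\qquad p=p_0\,T_e(F).$$
Initially, silent edges lead from $F$ to $e_0$. Hence $T_{e_0}(F)=\Box$, and the home of $u_i$ unfolds to $\lambda_0(u_i)$, as required.

In cases (a) and (b), the run follows the silent edge out of $e$. This changes none of the contexts in the claim. In (a), the home of the new variable is $e$, which now unfolds to $\Box$. In (b), its home is $e_2$, which unfolds to $e_2[\lambda]$ by $(*)$. These are the labels assigned by the ideal run.

In case (c), the run moves from $e=e_1\langle x\leftarrow e_2\rangle$ to $e_2$. Put $g=T_{e_2}(e)$. An edge from outside the subexpression $e$ can enter it only at the vertex $e$ itself. Therefore
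$$T_{e_2}(s)=T_e(s)\,g$$
for every vertex $s$ outside $e$. This includes $F$ and the homes of all variables in $\operatorname{dom}\lambda$. By $(*)$, we have $g=e_1[\lambda g,x\mapsto\Box]$, so $g=\operatorname{ret}(e_1,x,\lambda)$. The claim is preserved.

Thus every label and every return context has the form $T_e(s)$, where the free variables of $s$ other than $\Box$ are in scope at $e$. List the variables in scope as $y_1,\ldots,y_l$, innermost first, and let $s_i$ be the home of $y_i$ in $F_e$. We have $l\le m+1$. The free variables of $s_i$ are among $\Box,y_{i+1},\ldots,y_l$. By $(*)$,
$$s\langle y_1\leftarrow s_1\rangle\cdots\langle y_l\leftarrow s_l\rangle$$
is an expression for $T_e(s)$. Its length is $O(m|F|)=O(m^2S)$.

A prefix needs one additional copy of $p_0$. The final value $f$ needs one letter and a constant number of labels. Both satisfy the same bound. ∎

**Lemma 7.3.** *If all counterexamples so far have length at most $m$, then every member of $R_k$ and every component of a test in $E_k$ has length $(2nm)^{O(k+1)}$.*

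*Proof.* For a sufficiently large constant $C$, define
$$s_{-1}=1,\qquad b_k=Cm^2s_{k-1},\qquad D_k=Cmb_k,\qquad s_k=(n+1)^2D_k.$$
We prove by induction on $k$ that members of $R_k$ have length at most $b_k$, and components of $E_k$ have length at most $s_k$.

At level $0$, the input contexts are $\Box$. At level $k>0$, every input context is $\Box$, a member of $R_{k-1}$, or a component of a test in $E_{k-1}$. In either case its length is at most $s_{k-1}$. By Lemma 7.2, all ideal values at level $k$ have length at most $b_k$. Each member of $R_k$ is such a value, a member of $R_{k-1}$, or a component of $E_{k-1}$. This proves the first assertion.

Tests of rank less than $k$, and tests created in Case 3, have components of length at most $D_k$. A test $(p',q')$ created in Case 2 comes from an earlier test $(p,q)\in E_k$, and the arguments of the operation have length at most $b_k$. Lemma 5.2 gives
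$$|q'|\le|q|+D_k,\qquad |p'|\le|p|+|q|+D_k.$$
By induction on $i$, the $i$th test of rank $k$ satisfies
$$|q'|\le(i+1)D_k,\qquad |p'|\le(i+1)^2D_k.$$
Lemma 7.1 gives $i\le n$, proving the second assertion. Finally,
$$s_k=\bigl(C^2(n+1)^2m^3\bigr)^{k+1}.$$
∎

### 7.3. Correctness of $\mathbf A_{\mathrm{Reg}}$

**Lemma 7.4.** *A hypothesis constructed by the learner is correct if and only if $\rho_0=n$. In that case, the tables output by Algorithm 2 are those of the syntactic algebra.*

*Proof.* If $\rho_0=n$, then $\rho_k=n$ for all $k$. By Lemma 7.1 no refinement is possible, so there is no counterexample.

Conversely, suppose the hypothesis is correct. Given expressions for a context $p$ and proper contexts $f,q$, write $p(fq)^\omega$ as
$$p\langle x\leftarrow\mu z.\,f\langle y\leftarrow\hat q\rangle\rangle .$$
Here the holes of $p,f,q$ have been renamed $x,y,z$, respectively. The expression $\hat q$ is $q$ preceded by enough vacuous $\mu$ binders to be longer than both $p$ and $f$. If $p=\Box$, omit the outer substitution.

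On this example, the level-$0$ call handles $p$ by case (c), and then sets $\lambda(z)=\Box$. It next handles $f$ by case (c), obtaining a name $\kappa(f)$. This name is defined, since the hypothesis never fails. It depends only on the expression $f$, and the rest of the computation does not inspect $f$.

Suppose $\kappa(f)=\kappa(f')$. Choosing $\hat q$ long enough for both expressions, we see that $f$ and $f'$ agree on every test $(p,q)$ with $q$ proper. They also agree on tests $(p,\Box)$. Indeed, the following trees all have the same membership status:
$$pf^\omega=p(ff)^\omega,\qquad p(f'f)^\omega=pf'(ff')^\omega,\qquad pf'(f'f')^\omega=p(f')^\omega.$$
The first comparison uses the test $(p,f)$, and the second uses $(pf',f')$. Hence $f\approx f'$.

Every proper context has an expression, and $\kappa$ takes at most $\rho_0$ values. Therefore $n\le\rho_0$.

When $\rho_0=n$, each class has its own row and a representative in $R_0$. Thus $\operatorname{rep}_0(f)\approx f$ for every proper $f$, and the output is the syntactic algebra. ∎

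*Proof of Theorem 4.1.* The algorithm halts by Lemma 7.1, and its output is correct by Lemma 7.4.

By Lemma 5.3(3), all ranks are at most $h$. There are therefore at most $N=n(h+1)$ refinements, and at most $N+1$ equivalence queries. Each $E_k$ has at most $N$ members, and each $R_k$ at most $3N$. Only levels $0,\ldots,h+1$ need to be stored. Since the alphabet is fixed, a hypothesis has size polynomial in $N$ and can be constructed with polynomially many membership queries.

To locate the faulty call, the learner checks at most $mN$ recursive calls at each of at most $h+1$ levels. It then compares rows for $O(m^2)$ steps and replaces $O(m)$ arguments. The total number of membership queries is polynomial in $n$ and $m$.

Evaluating a hypothesis on a counterexample takes at most $mN^h$ calls, each of polynomial cost. By Lemmas 7.2 and 7.3, every expression the learner writes has length $(2nm)^{O(h+1)}$. All remaining work is polynomial in $n$, $m$ and these lengths. Since we may assume $h+1\le m$, the total time is $(2nm)^{O(h+1)}$. ∎

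## 8. Discussion

Every regular $\omega$-tree language can be learned in time quasi-polynomial in its index and the length of the counterexample expressions. The time is polynomial when those expressions have bounded depth. No restriction is placed on the acceptance condition or the nondeterminism of the target.

The index can be much larger than the smallest automaton for a language, as is already the case for words. Theorem 4.1 therefore does not subsume the bound of [AAF19], which is polynomial in the automaton size for a smaller class. Also, the output is an algebra, and we give no efficient translation of it into a tree automaton.

Two questions remain open. The first is whether the logarithm in the exponent can be removed. The second is whether quasi-polynomial time is possible when counterexamples are arbitrary finite graphs. Our method applies to a graph only after it has been translated into an expression, which may take exponential time.

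## Appendix A. Example of $\mathit{Test}$

Let $a$ be binary and $b$ nullary. Let $L$ be the regular language of trees with at most countably many infinite branches. It has four classes. The class $\bot$ contains the contexts that already have uncountably many infinite branches. The other proper contexts are in class $\mathbf 0$, $\mathbf 1$ or $\mathbf 2$, according as they have no hole, one hole, or at least two holes. Three tests separate the classes.

| Class | $(\Box,\Box)$ | $(\Box,b)$ | $(\Box,a(\Box,\Box))$ |
|---|---|---|---|
| $\mathbf 0$ | 1 | 1 | 1 |
| $\mathbf 1$ | 1 | 1 | 0 |
| $\mathbf 2$ | 0 | 1 | 0 |
| $\bot$ | 0 | 0 | 0 |

Consider the example
$$\mu x.\ a(x,y)\bigl\langle y\leftarrow a(u,x)\langle u\leftarrow b\rangle\bigr\rangle,$$
which denotes the solution of $X=a(X,a(b,X))$.

Algorithm 1 first sets $\lambda(x)=\Box$. The part $a(x,y)$ is light, so case (c) applies. The three recursive calls decide membership of
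$$a(\Box,\Box)^\omega,\qquad a(\Box,b)^\omega,\qquad a(\Box,a(\Box,\Box))^\omega.$$
They return $0,1,0$, which decodes to $\mathbf 2$. This is the class of the return context $\mu z.a(z,\Box)$, an infinite comb with a hole at every tooth. Both $p$ and $\lambda(x)$ become $\mathbf 2$.

The procedure continues with $a(u,x)\langle u\leftarrow b\rangle$. Case (b) sets $\lambda(u)=\mathbf 0$. Finally $f=a(\mathbf 0,\mathbf 2)=\mathbf 2$, and $\operatorname{acc}_0(\mathbf 2,\mathbf 2)=0$. The example is correctly rejected, since each copy of $X$ contains two disjoint further copies.
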